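\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate,booktabs}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbV}{\mathbb{V}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calT}{\mathcal{T}}

\title{Simplifying the Analysis of Response-Time Preference Estimation\\via Stopped Brownian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How long a person takes to choose between two options indicates how strongly one is preferred. Li et al.\ (2024) used this to build an estimator of linear utilities under the EZ diffusion model. Their main theorem says that the estimator is asymptotically normal, with a variance controlled by the expected decision times. We give a much shorter proof. For each query, the estimation error is, up to a constant factor, the total Brownian noise divided by the total decision time. Optional stopping and the scalar central limit theorem then give the result. The proof needs no closed-form moment of the model, no information about the dependence between choice and time, and no delta method. We also prove their concentration theorem by one application of Markov's inequality to each tail, with better constants and no restriction on the utility difference or the accuracy.
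\end{abstract}

\section{Introduction}\label{sec:intro}

Many learning systems discover what a user wants by asking for pairwise comparisons. When one option is far better than the other, the answer is nearly always the same, and repeating the question says little about the size of the gap. The time taken to answer still varies with that gap. Li, Zhang, Ren, Liang, Li, and Shah~\cite{li} exploit this with their \emph{choice-decision-time estimator}, which divides summed choices by summed decision times for each query and regresses these ratios on the query features. Their main theorem~\cite[theorem~3.1]{li} establishes its asymptotic normality. A companion result~\cite[theorem~3.3]{li} bounds its error on a single query at a finite sample size.

Both original proofs study the numerator and the denominator separately and then recombine them. For asymptotic normality, this requires the means and variances of the choice and the time, together with their covariance. The delta method combines these five quantities into a hyperbolic expression, which turns out to reduce to the reciprocal of the expected decision time. For concentration, it requires a sub-exponential estimate for the decision time, two tail bounds, and a perturbation bound for ratios. Later work~\cite{sawarni,efj,efhj,sun} treats other estimators or other guarantees, and we know of no simpler published proof of either theorem.

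We work instead with the single variable
\[
\text{barrier}\times\text{choice}\;-\;\text{drift}\times\text{decision time}.
\]
By the definition of the model, this is the Brownian noise at the moment of decision. Wald's classical identities, whose short proof we include, say that it has mean zero and variance equal to the expected decision time. \textbf{These two identities replace every moment calculation in the proof of the main theorem.} The same variable, with the drift shifted by the target error, has an explicit exponential moment that gives the concentration theorem.

Section~\ref{sec:setting} defines the model and lists the textbook facts we use. Section~\ref{sec:estimation} states the two theorems and compares the old and new arguments. Section~\ref{sec:conclusion} discusses the scope of the method. Appendix~\ref{app:lit} credits the ideas we borrow, and appendix~\ref{app:proofs} contains the complete proofs.

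\textit{Nomenclature}: We write $[n]=\{1,\dots,n\}$, $s\wedge t=\min\{s,t\}$, and $\|y\|_A^2=y^\top Ay$. The symbols $\bbE$, $\bbV$, and $\overset{D}{\longrightarrow}$ stand for mean, variance, and convergence in distribution.

\section{Problem setting and preliminaries}\label{sec:setting}

\paragraph{Choices and decision times with a linear utility function.}
The setting is that of~\cite{li}, which builds on the difference-based EZ diffusion model (dEZDM)~\cite{wagenmakers,berlinghieri}. Fix a preference vector $\theta^*\in\bbR^d$ and a barrier $a>0$. A query $x\in\bbR^d$ has utility difference $u_x=x^\top\theta^*$. While the person deliberates, the evidence evolves as $E_{x,\tau}=u_x\tau+B(\tau)$, where $B$ is a standard Brownian motion started at $0$. The decision time and the choice are
\[
t_x=\inf\{\tau>0: |E_{x,\tau}|=a\},\qquad c_x=E_{x,t_x}/a\in\{-1,1\}.
\]
Lemma~\ref{lem:wald} confirms that $t_x$ is almost surely finite. Evaluating the evidence at time $t_x$ identifies the \emph{stopped noise}:
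\begin{equation}\label{eq:noise}
w_x:=a\,c_x-u_x\,t_x=B(t_x).
\end{equation}

\paragraph{Standard tools.}
The proof of the main theorem uses dominated convergence, the law of large numbers, the scalar central limit theorem, Slutsky's lemma, and fact (F1) below. Fact (F2) is needed only for the concentration theorem. No result of~\cite{li} is used.
\begin{itemize}
\item[(F1)] \emph{Optional stopping at a bounded time}~\cite[section~1.3]{ks}. If $M$ is a continuous martingale and $\sigma$ is a stopping time bounded by a constant $k$, then $\bbE[M_k\mid\calF_\sigma]=M_\sigma$. In particular, $\bbE[M_\sigma]=\bbE[M_0]$.
\item[(F2)] \emph{The Cameron--Martin formula}~\cite[section~3.5]{ks}. Let $\bbP_u$ be the law of a Brownian motion $(E_\tau)_{\tau\ge0}$ with drift $u$, started at $0$. On $\calF_k=\sigma(E_\tau:\tau\le k)$, the density of $\bbP_u$ with respect to $\bbP_0$ is $L_k=\exp(uE_k-u^2k/2)$. The process $L$ is a $\bbP_0$-martingale.
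\end{itemize}

\section{Utility estimation}\label{sec:estimation}

Let $\calX$ be the finite set of sampled queries. For each $x\in\calX$, the data are $n_x$ independent copies $(c_{x,i},t_{x,i})_{i\in[n_x]}$ of $(c_x,t_x)$. Data belonging to different queries are independent.

\subsection{The choice-decision-time estimator and its error}

The estimators of $u_x/a$ and $\theta^*/a$ proposed in~\cite{li} are
\begin{equation}\label{eq:estimator}
\widehat u_x=\frac{\sum_{i=1}^{n_x}c_{x,i}}{\sum_{i=1}^{n_x}t_{x,i}},
\qquad
\widehat\theta_{\mathrm{CH,DT}}=\Big(\sum_{x\in\calX}n_x\,xx^\top\Big)^{-1}\sum_{x\in\calX}n_x\,x\,\widehat u_x .
\end{equation}
With $w_{x,i}=a\,c_{x,i}-u_x\,t_{x,i}$, subtraction gives an exact formula for the error:
\begin{equation}\label{eq:error}
\widehat u_x-\frac{u_x}{a}=\frac1a\cdot\frac{\sum_{i=1}^{n_x}w_{x,i}}{\sum_{i=1}^{n_x}t_{x,i}}.
\end{equation}
The numerator is centered, so the limit law depends on the denominator only through its mean. This is why the variance of the decision time never has to be computed.

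\subsection{Asymptotic normality of the estimator}

The following is the main theorem of Li et al.~\cite[theorem~3.1]{li}. We include in the statement the exact value of $\zeta^2$, which they obtain in the course of their proof.

\begin{restatable}[Asymptotic normality of $\widehat\theta_{\mathrm{CH,DT}}$]{theorem}{thmNormal}\label{thm:normal}
Suppose that $n_x=n$ for all $x\in\calX$ and that $V:=\sum_{x\in\calX}xx^\top\succ0$. For every $y\in\bbR^d$, as $n\to\infty$,
\[
\sqrt n\;y^\top\big(\widehat\theta_{\mathrm{CH,DT}}-\theta^*/a\big)\overset{D}{\longrightarrow}\calN(0,\zeta^2/a^2),
\]
where
\[
\zeta^2=\sum_{x\in\calX}\frac{(y^\top V^{-1}x)^2}{\bbE[t_x]}
\;\le\;\|y\|^2_{\left(\sum_{x\in\calX}\left[\min_{x'\in\calX}\bbE[t_{x'}]\right]xx^\top\right)^{-1}}.
\]
\end{restatable}

Appendices~\ref{app:wald} and~\ref{app:normal} prove this from the definition of the model. Table~\ref{tab:compare} lists the steps that are removed. Its fourth row refers to the identity
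\[
\frac{a^2\,\bbV[c_x]}{\bbE[t_x]^2}+\frac{a^2\,\bbE[c_x]^2\,\bbV[t_x]}{\bbE[t_x]^4}=\frac1{\bbE[t_x]},
\]
which the original proof obtains by substituting four closed forms. Equation~\eqref{eq:error} explains why the right side is so simple. Brownian motion gains one unit of variance per unit of time, so the limiting variance of $\sqrt n\,(a\widehat u_x-u_x)$ is $\bbE[t_x]/\bbE[t_x]^2$.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Ingredient & Original proof~\cite{li} & Present proof\\
\midrule
Formulas for $\bbE[c_x]$, $\bbV[c_x]$, $\bbE[t_x]$, $\bbV[t_x]$ & quoted from~\cite{wagenmakers} & not needed\\
$\operatorname{Cov}(c_x,t_x)=0$ & deduced from~\cite{palmer} & not needed\\
Delta method & in $2|\calX|$ variables & not needed\\
Hyperbolic variance identity & needed & not needed\\
Central limit theorem & in dimension $2|\calX|$ & scalar\\
$\bbE[w_x]=0$ and $\bbE[w_x^2]=\bbE[t_x]$ & not used & proved in lemma~\ref{lem:wald}\\
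\bottomrule
\end{tabular}
\caption{Ingredients of the two proofs of theorem~\ref{thm:normal}.}
\label{tab:compare}
\end{table}

\subsection{Non-asymptotic concentration for a single query}

Define $\calT(s)=a\tanh(as)/s$ for $s>0$, and $\calT(0)=a^2$. This is the expected decision time at drift $\pm s$, a known formula~\cite{palmer} that we rederive along the way.

\begin{restatable}[Non-asymptotic concentration of $\widehat u_x$]{theorem}{thmConc}\label{thm:conc}
For every query $x$, every $n_x\ge1$, and every $\epsilon>0$,
\[
\bbP\Big(\Big|\widehat u_x-\frac{u_x}{a}\Big|>\epsilon\Big)
\le2\exp\Big(-\frac12\,\calT\big(|u_x|+\sqrt2\,a\epsilon\big)\,n_x\,(a\epsilon)^2\Big).
\]
If $\epsilon\le|u_x|/(\sqrt2\,a)$, the right side is at most
\[
2\exp\Big(-\frac{\bbE[t_x]}{4}\,n_x\,(a\epsilon)^2\Big)
\le2\exp\Big(-\Big[\frac{\bbE[t_x]}{2a}\Big]^2n_x\,(a\epsilon)^2\Big).
\]
\end{restatable}

The proof is in appendix~\ref{app:conc}. For comparison, \cite[theorem~3.3]{li} assumes $u_x\ne0$ and
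$\epsilon\le\min\{|u_x|/(\sqrt2a),\,(1+\sqrt2)a|u_x|/\bbE[t_x]\}$, and bounds the same probability by
\[
4\exp\Big(-\Big[\frac{\bbE[t_x]}{(2+2\sqrt2)\,a}\Big]^2n_x\,(a\epsilon)^2\Big).
\]
Theorem~\ref{thm:conc} therefore implies that result. It also agrees with the asymptotic theory: as $\epsilon\to0$, the coefficient of $n_x(a\epsilon)^2$ in its first exponent tends to $-\bbE[t_x]/2$, the value for the Gaussian limit.

\section{Conclusion and future work}\label{sec:conclusion}

Both guarantees for the choice-decision-time estimator have short proofs once the choice and the time are combined into one variable. The other two theorems in~\cite{li} concern the choice-only estimator. They are imported there from the literature on logistic regression, and we have not revisited them.

The argument for theorem~\ref{thm:normal} uses the shape of the barriers only to bound the evidence and to read its final value from the choice. It applies unchanged to any positive stopping time up to which the evidence is bounded by a constant, once $a\,c_x$ is replaced by the final evidence $E_{x,t_x}$. This includes known asymmetric or collapsing barriers. The proof of theorem~\ref{thm:conc} does rely on constant, symmetric barriers, and it would be useful to have an equally short argument without that assumption.

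\appendix

\section{Literature review}\label{app:lit}

\subsection{Preference estimation from response times}

The estimator and theorem~\ref{thm:normal} are due to Li et al.~\cite{li}. We keep two linear-algebra steps of their proof: writing the error as a weighted sum over queries, and bounding $\zeta^2$ at the end. Sawarni et al.~\cite{sawarni} prove asymptotic normality for a different, Neyman-orthogonal estimator, using methods from debiased estimation. Their orthogonality argument uses the fact that the residual in \eqref{eq:noise} has mean zero, which they obtain from the closed-form means. Echenique, Fallah, and Jordan~\cite{efj} derive error rates for a quadratic loss that corresponds to maximum likelihood in this model. Echenique et al.~\cite{efhj} prove consistency of another estimator when preferences differ across people. Sun et al.~\cite{sun} feed the ratios $\widehat u_x$ to an in-context learner and bound its mean squared error.

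\subsection{Moments and transforms of decision times}

Closed-form moments are given in~\cite{palmer,wagenmakers}. The variance of the decision time is the most laborious of those used in~\cite{li}. For example, \cite[appendix~B]{moments} finds it by solving a boundary-value problem. Srivastava et al.~\cite{martingale} use optional stopping to compute mean decision times and Laplace transforms. Lemma~\ref{lem:wald} is an instance of Wald's identities~\cite{wald}, whose Brownian versions appear in~\cite[section~2.4]{mp}. The change of measure in appendix~\ref{app:conc} is also standard~\cite[section~3.5]{ks}. For this model, the resulting joint law and Laplace transform are recorded in~\cite[lemmas~3 and~4]{efj}.

\subsection{Ratio estimators}

Studying a ratio through its numerator minus a multiple of its denominator is Fieller's device~\cite{fieller}. It is the usual route to central limit theorems in regenerative simulation~\cite{crane}. Writing the error of a drift estimator as a martingale divided by its quadratic variation is classical in inference for diffusions~\cite[chapter~17]{ls}, and de la Pe\~na~\cite{delapena} gives general exponential bounds for such ratios. Our tail bound uses Chernoff's method~\cite{chernoff}. None of these tools is new. Our contribution is to show that they eliminate the calculations in~\cite{li} and yield the sharper theorem~\ref{thm:conc}.

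\section{Proofs}\label{app:proofs}

The subscript $x$ is dropped whenever only one query is involved.

\subsection{Mean and variance of the stopped noise}\label{app:wald}

\begin{lemma}[Wald's identities]\label{lem:wald}
For every drift $u\in\bbR$, we have $0<\bbE[t]<\infty$, $\bbE[w]=0$, and $\bbE[w^2]=\bbE[t]$.
\end{lemma}

\begin{proof}
Path continuity gives $t>0$. If $t>k$ for an integer $k$, then the independent $\calN(u,1)$ increments $E_j-E_{j-1}$, $j\in[k]$, all lie in $[-2a,2a]$. Hence $\bbP(t>k)\le p^k$ for some $p<1$, and so $\bbE[t^2]<\infty$. Applying (F1) to the martingales $B(\tau)$ and $B(\tau)^2-\tau$ gives
\[
\bbE[B(t\wedge k)]=0,\qquad\bbE[B(t\wedge k)^2]=\bbE[t\wedge k].
\]
Since $|B(t\wedge k)|\le a+|u|t$, which is square integrable, we may let $k\to\infty$ by dominated convergence. Finally, $B(t)=w$ by \eqref{eq:noise}.
\end{proof}

\subsection{Asymptotic normality of the choice-decision-time estimator}\label{app:normal}

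\thmNormal*

\begin{proof}
We have $\widehat\theta_{\mathrm{CH,DT}}=V^{-1}\sum_xx\,\widehat u_x$ and $\theta^*=V^{-1}\sum_xx\,u_x$. Setting $\xi_x=y^\top V^{-1}x$ and using \eqref{eq:error},
\[
\sqrt n\;y^\top\big(\widehat\theta_{\mathrm{CH,DT}}-\theta^*/a\big)
=\frac1a\sum_{x\in\calX}\xi_xR_x,
\qquad
R_x:=\frac{n^{-1/2}\sum_{i=1}^nw_{x,i}}{n^{-1}\sum_{i=1}^nt_{x,i}}.
\]
By lemma~\ref{lem:wald} and the central limit theorem, the numerator of $R_x$ converges in distribution to $\calN(0,\bbE[t_x])$. By the law of large numbers, its denominator converges to $\bbE[t_x]>0$. Slutsky's lemma gives $R_x\overset{D}{\longrightarrow}\calN(0,1/\bbE[t_x])$. The finitely many $R_x$ are independent, so $a^{-1}\sum_x\xi_xR_x\overset{D}{\longrightarrow}\calN(0,\zeta^2/a^2)$ with $\zeta^2=\sum_x\xi_x^2/\bbE[t_x]$. Since $\sum_x\xi_x^2=y^\top V^{-1}y$, we get $\zeta^2\le y^\top V^{-1}y/\min_x\bbE[t_x]$, which is the stated bound.
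\end{proof}

\subsection{Non-asymptotic concentration of the choice-decision-time estimator}\label{app:conc}

\thmConc*

\begin{proof}
Write $n=n_x$, and let $\bbE_u$ denote expectation under drift $u$.

\medskip\noindent\textbf{Step 1: Remove the drift.}
Let $f$ be a nonnegative or bounded Borel function. The variable $f(c,t)\mathbf 1_{\{t\le k\}}$ is $\calF_{t\wedge k}$-measurable, so (F2) and (F1) give
$\bbE_u[f(c,t)\mathbf 1_{\{t\le k\}}]=\bbE_0[f(c,t)\mathbf 1_{\{t\le k\}}L_t]$.
Since $t<\infty$ almost surely under both laws, letting $k\to\infty$ yields
\begin{equation}\label{eq:tilt}
\bbE_u[f(c,t)]=\bbE_0\big[f(c,t)\,e^{auc-u^2t/2}\big].
\end{equation}
Reflecting the path preserves $\bbP_0$, fixes $t$, and reverses $c$. Thus, under $\bbP_0$, the choice is a fair sign independent of $t$. Taking $f=1$ in \eqref{eq:tilt}, with an arbitrary drift $r$, shows that
\begin{equation}\label{eq:laplace}
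\bbE_0\big[e^{-r^2t/2}\big]=1/\cosh(ar)\qquad\text{for all }r\in\bbR.
\end{equation}

\medskip\noindent\textbf{Step 2: Apply Markov's inequality.}
For $\delta\in\{a\epsilon,-a\epsilon\}$, set $v=u+\delta$ and $r=\sqrt{v^2+\delta^2}$, so that $r^2=u^2+2\delta v$. The event $|\widehat u-u/a|>\epsilon$ is the union of the two events
\[
A_\delta=\Big\{\sum_{i=1}^n\delta\,(a\,c_i-v\,t_i)>0\Big\}.
\]
Markov's inequality, followed by \eqref{eq:tilt} and \eqref{eq:laplace}, gives
\[
\bbP(A_\delta)\le\Big(\bbE_u\big[e^{\delta(ac-vt)}\big]\Big)^n
=\Big(\bbE_0\big[e^{avc-r^2t/2}\big]\Big)^n
=\Big(\frac{\cosh(av)}{\cosh(ar)}\Big)^n.
\]
The function $\calT$ is nonincreasing, because $\tanh$ is concave on $[0,\infty)$ and vanishes at $0$. Also, $r=\|(u,0)+(\delta,\delta)\|_2\le|u|+\sqrt2\,a\epsilon$. Therefore
\[
\log\frac{\cosh(ar)}{\cosh(av)}=\int_{|v|}^{r}s\,\calT(s)\,ds
\ge\calT(r)\,\frac{r^2-v^2}{2}
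\ge\calT\big(|u|+\sqrt2\,a\epsilon\big)\,\frac{(a\epsilon)^2}{2}.
\]
Adding the bounds for the two values of $\delta$ proves the first claim.

\medskip\noindent\textbf{Step 3: Express the bound through $\bbE[t]$.}
Taking $f=c$ in \eqref{eq:tilt} and using \eqref{eq:laplace} gives $\bbE_u[c]=\tanh(au)$. By lemma~\ref{lem:wald}, $u\,\bbE_u[t]=a\,\bbE_u[c]$ and $\bbE_0[t]=a^2$. Hence $\bbE_u[t]=\calT(|u|)\le a^2$. If $\sqrt2\,a\epsilon\le|u|$, then, as $\calT$ is nonincreasing and $\tanh$ is increasing,
\[
\calT\big(|u|+\sqrt2\,a\epsilon\big)\ge\calT(2|u|)\ge\frac{\calT(|u|)}2=\frac{\bbE_u[t]}{2}\ge\frac{\bbE_u[t]^2}{2a^2}.
\]
This proves the remaining two inequalities.
\end{proof}

\end{document}
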